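# A Sharp Comparison of the Relative Errors of Value-at-Risk and Expected Shortfall for Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent samples with regular tails, the relative error of the empirical value-at-risk is asymptotically at most $1/\sqrt2$ times that of the empirical expected shortfall. We determine what remains of this bound for stationary geometric $\alpha$-mixing samples. We assume only a moment above the second and a positive continuous density for all large losses. The sample size tends to infinity first, and the tail level then tends to zero. Level by level the bound fails: the ratio of the two errors can be unbounded even for exponential losses. On average it survives: a weighted logarithmic average of the ratio over levels has lower limit at most $1/\sqrt2$. Moreover, a probability law is the limiting distribution of the ratio over levels, for some such sequence, if and only if its mean is at most $1/\sqrt2$. Applications give sharp constants for median shortfall and for importance sampling with one sampling law for all levels.

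*Key words:* relative errors, value-at-risk, expected shortfall, median shortfall, geometric $\alpha$-mixing, importance sampling.

## 1. Introduction

The number of samples needed to simulate a risk measure to a given relative error (RE) is proportional to the square of the leading coefficient of that error. Jiang and Kou, hereafter JK, derive these coefficients for value-at-risk (VaR) and expected shortfall (ES) under geometric $\alpha$-mixing. Their Theorem 2 compares the two through
$$R(p)=\lim_{n\to\infty}\frac{RE(v_n(p))}{RE(c_n(p))},$$
where $v_n(p)$ and $c_n(p)$ are the empirical VaR and ES at level $p$.

For independent and identically distributed (i.i.d.) samples with regular tails, they prove $\lim_{p\to0}R(p)\le1/\sqrt2$. Thus ES needs at least twice as many samples as VaR. For dependent samples they obtain only that $R(p)$ is finite, although their numerical results suggest that VaR often remains cheaper.

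This paper asks which behaviors of $R(p)$ dependence can produce. In particular, can it make ES the cheaper risk measure at all small levels?

### 1.1. Three Settings and Our Contribution

First, we keep the sampling model of JK: a stationary geometric $\alpha$-mixing sequence with a moment above the second. No limit is assumed for the joint tails.

Secondly, our main results require of the tail only a positive continuous density on a half-line. The distribution need not belong to a domain of attraction.

Thirdly, $R(p)$ need not converge under these assumptions. We therefore study its distribution over levels, on a weighted logarithmic scale.

Our contribution is fourfold.

1. The average of $R$ has lower limit at most $1/\sqrt2$. More precisely, the bound is the constant for i.i.d. Pareto or exponential losses with the same moment index. Under the tail regularity of JK, it also holds on short windows of levels (Theorem 1).
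2. The bound on the mean is the only constraint on the limiting distribution of $R$ (Theorem 2). ES can be strictly cheaper on any share of the levels below $1/\sqrt2\approx70.7\%$, but on no larger limiting share.
3. In geometric mean over levels, and again in the sense of a lower limit, median shortfall is no harder to simulate than ES (Theorem 3).
4. Importance sampling can reverse the ranking. For a fixed sampling law and losses with all moments finite, the sharp constant is $\eta/\sqrt2$, where $\eta\le2$ is the decay exponent of the second moment of the tail probability estimator (Theorem 4).

### 1.2. Literature Review

Yamai and Yoshiba (2005) and Dowd and Cotter (2007) compare the two errors numerically for i.i.d. samples. Danielsson and Zhou (2016) obtain the asymptotic variances for i.i.d. Pareto-type tails, and the constant $r_\xi$ in (3) below is the ratio of their standard deviations. Barnard, Pearce and Trindade (2018) match the values of VaR and ES instead of their levels. For exponential power distributions they find a limiting variance ratio of about $1.36$. Daouia, Stupfler and Usseglio-Carleve (2025) study inference for extreme ES in general domains of attraction.

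For dependent samples, Drees (2003) and Davison, Padoan and Stupfler (2023) compute the covariance of the tail quantile process. They assume $\beta$-mixing, an extreme value condition on the marginal, and limits for the joint tails. In that setting, a bound on the limiting variance ratio can be deduced from their formulas, although we have not seen it stated. Our concern is the general case, where such limits need not exist and the pointwise bound is false. Aichele et al. (2026) study both estimators under dependence by simulation and with market data. Importance sampling estimators are analyzed by Hult and Svensson (2009) and Sun and Hong (2010).

**Table 1. Comparison with Jiang and Kou**

| | JK, i.i.d. | JK, dependent | This paper, dependent |
|---|---|---|---|
| Regular tail for the bound | required | no bound | not required |
| VaR against ES | limit $\le1/\sqrt2$ | finite ratio | lower limit of mean $\le1/\sqrt2$ |
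| Median shortfall against ES | limit $\le1$ | finite ratio | lower limit of geometric mean $\le1$ |
| Attainable laws of the ratio | not studied | not studied | characterized |

Section 2 states the main results, and Sections 3 and 4 give the two applications. The assumptions and two examples are in the appendices. The proofs are in the E-Companion.

## 2. Analysis of Relative Errors

We write losses as positive numbers, so our $X_k$ is $-L_k$ in JK. Let $G(x)=P(X_0>x)$, with density $f$. VaR and ES at a small level $p$ are given by
$$G(v(p))=p,\qquad c(p)=\frac1p\int_0^pv(u)\,du .$$
For a threshold $x$, put $I_k(x)=1_{\{X_k>x\}}$, $U_k(x)=(X_k-x)^+$, and
$$\sigma_v^2(x)=\sum_{k\in\mathbb Z}\operatorname{cov}(I_0(x),I_k(x)),\qquad \sigma_c^2(x)=\sum_{k\in\mathbb Z}\operatorname{cov}(U_0(x),U_k(x)).$$
For $\lambda\ge1$ define
$$R_\lambda(p)=\frac{\sigma_v(v(p))}{v(p)f(v(p))}\Big/\frac{\sigma_c(v(\lambda p))}{\lambda p\,c(\lambda p)},\qquad R=R_1. \tag{1}$$

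Theorem 1 of JK identifies the two fractions with the limits of $\sqrt n\,RE(v_n(p))$ and $\sqrt n\,RE(c_n(\lambda p))$. It holds under Assumptions A, B, C of Appendix A and a local Hölder condition on $f$. So $R_\lambda^2$ is the ratio of the necessary sample sizes. We take (1) as the definition and do not use the Hölder condition.

Fix $p_0$ so small that $R_\lambda$ is positive and continuous on $(0,p_0]$; see Lemma 2. The average of a function $g$ over the levels down to $p$ is
$$\langle g\rangle_p=\int_p^{p_0}g(u)\,\frac{v(u)}{c(u)}\frac{du}u\Big/\int_p^{p_0}\frac{v(u)}{c(u)}\frac{du}u. \tag{2}$$
This is the uniform average on the scale of $\log(u\,c(u))$, the logarithm of the expected loss on the tail event. Its limits do not depend on $p_0$. If $v/c$ has a positive limit, as for all the usual distributions, the weight is asymptotically uniform in $\log u$.

Finally, let
$$\xi=\limsup_{p\to0}\frac{\log v(p)}{\log(1/p)},\qquad r_\xi=\sqrt{\frac{1-2\xi}{2(1-\xi)}}. \tag{3}$$
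Equivalently, $1/\xi$ is the supremum of the orders of the finite moments of $X_0^+$. Assumption C gives $0\le\xi<1/2$.

### 2.1. Bounds for the Ratio of Relative Errors

**Theorem 1 (VaR and ES).**

*(1) (General tails) Under Assumptions A, B, C,*
$$\liminf_{p\to0}\,\langle R\rangle_p\le r_\xi\le\frac1{\sqrt2}.$$
*In particular, $\liminf_{p\to0}R(p)\le r_\xi$.*

*(2) (Regular tails) Under Assumptions A, B, C, D, if $s(p)/\log\log(1/p)\to\infty$, then*
$$\limsup_{p\to0}\frac1{s(p)}\int_{pe^{-s(p)}}^pR(u)\,\frac{du}u\le r_\xi. \tag{4}$$

*Proof.* See E-Companion EC.2. □

Equality holds for i.i.d. exponential and Pareto losses (Example 1). Hence, whenever $\lim_{p\to0}R(p)$ exists, no dependence structure or tail shape allowed by A, B, C can raise it above the i.i.d. Pareto or exponential value with the same $\xi$.

The key step is an inequality between the two long-run variances:
$$\sigma_c^2(x)\ge(2-o(1))\int_x^\infty(u-x)\,\sigma_v^2(u)\,du,\qquad x\to\infty. \tag{5}$$
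For i.i.d. samples it is an asymptotic equality. It says that the error of ES inherits the error of VaR from all higher thresholds. The weight in (2) then cancels the density in (1), and the Cauchy–Schwarz inequality bounds the remaining integral by boundary terms.

### 2.2. The Possible Distributions of the Ratio

We say that $R$ has *limiting distribution* $\nu$ if $\langle g(R)\rangle_p\to\int g\,d\nu$ as $p\to0$, for every bounded continuous $g$.

**Theorem 2 (Characterization).** *Let $\nu$ be a probability measure on $[0,\infty)$. There is a sequence satisfying Assumptions A, B, C for which $R$ has limiting distribution $\nu$ if and only if*
$$\int r\,\nu(dr)\le\frac1{\sqrt2}.$$
*The sequence can then be chosen with standard exponential marginals, so that Assumption D also holds.*

*Proof.* See E-Companion EC.3. □

**Corollary 1.**

*(1) Under Assumptions A, B, C, $\liminf_{p\to0}\langle1_{\{R\ge1\}}\rangle_p\le1/\sqrt2$. For each $\pi\in(0,1/\sqrt2)$, some sequence satisfying A–D has $\langle1_{\{R>1\}}\rangle_p\to\pi$.*

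*(2) Some sequence satisfying A–D has $\limsup_{p\to0}R(p)=\infty$.*

*(3) For each $b\ge1$, some sequence satisfying A–D violates (4) with $s(p)=b\log\log(1/p)$.*

*Proof.* See E-Companion EC.3. □

By part (2), the i.i.d. theorem of JK does not extend verbatim to dependent samples. By part (3), the window length in Theorem 1(2) cannot be improved.

## 3. Application 1: Median Shortfall and the Basel Levels

The median shortfall (MS) at level $2p$ equals the VaR at level $p$ (Kou and Peng 2016). So $R_2$ compares MS with ES at a common level. The Basel pair, VaR at $1\%$ and ES at $2.5\%$, has level ratio $\lambda=5/2$.

**Theorem 3 (MS and ES).**

*(1) (General tails) Under Assumptions A, B, C, for $1\le\lambda\le5/2$,*
$$\liminf_{p\to0}\ \exp\langle\log R_\lambda\rangle_p\le\sqrt{\lambda/2}.$$
*In particular, $\liminf_{p\to0}R_2(p)\le1$.*

*(2) (Regular tails) Under Assumptions A, B, C, D, for every $\lambda\ge1$ and $s(p)$ as in Theorem 1(2),*
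$$\limsup_{p\to0}\ \exp\Big(\frac1{s(p)}\int_{pe^{-s(p)}}^p\log R_\lambda(u)\,\frac{du}u\Big)\le\sqrt\lambda\,r_\xi .$$

*Proof.* See E-Companion EC.4. □

Both constants are attained in Example 1. For the Basel level ratio, the sharp constant for the ratio of sample sizes is $5/4$. For $\lambda=e$ and $\xi=0$, part (2) gives $e/2\approx1.36$, which agrees with the i.i.d. constant of Barnard et al. (2018).

## 4. Application 2: Importance Sampling

In Table 6 of JK, the importance sampling estimator of Sun and Hong (2010) uses fewer samples for ES than for VaR. We now determine how far one sampling law, used for all levels, can reverse the ranking.

Let each $X_k$ carry a likelihood ratio $W_k$ as in Assumption W. Now $G,f,v,c,\xi$ refer to the target distribution. Define $R$ by (1), with
$$I_k(x)=W_k1_{\{X_k>x\}},\qquad U_k(x)=W_k(X_k-x)^+ .$$
For i.i.d. samples, this gives the asymptotic variances of Sun and Hong (2010). Put
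$$K(x)=E[W_0^21_{\{X_0>x\}}],\qquad \eta=\limsup_{x\to\infty}\frac{\log K(x)}{\log G(x)}.$$
Since $K\ge G^2$, we have $\eta\le2$. Plain sampling has $\eta=1$.

**Theorem 4 (Importance sampling).** *Under Assumptions B and W, $\eta\ge2\xi$ and*
$$\liminf_{p\to0}\,\langle R\rangle_p\le\frac1{1-\xi}\sqrt{\frac{(\eta-\xi)(\eta-2\xi)}2}. \tag{6}$$
*For every $\xi\in[0,1)$ and $\eta\in(2\xi,2)$, there is an i.i.d. scheme for which $R(p)$ converges to the right side.*

*Proof.* See E-Companion EC.2. □

If all moments of the positive part of the loss are finite, the bound is $\eta/\sqrt2$. ES can then be cheaper at all small levels only if $\eta\ge\sqrt2$. Every $\eta\in(\sqrt2,2)$ admits a scheme where this happens.

## 5. Conclusion

Under geometric mixing, a moment above the second and a positive continuous tail density, the i.i.d. bound $1/\sqrt2$ becomes a bound on the mean of the ratio over levels. Nothing else restricts the limiting distribution of the ratio. Dependence can thus make ES cheaper at many small levels, but not at all of them. Importance sampling can do so at all small levels.

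These results are asymptotic and do not rank the estimators at one fixed level such as $p=0.01$. Theorem 4 does not cover sampling laws that change with $p$. We also do not know the largest $\lambda$ for which Theorem 3(1) holds without Assumption D.

## Appendix A: Regular Conditions

1. **Assumption A.** The sequence $(X_k)_{k\in\mathbb Z}$ is strictly stationary. Its $\alpha$-mixing coefficients satisfy $\alpha(k)\le c_\alpha\rho^k$ for some $\rho<1$.
2. **Assumption B.** For some $x_0>0$, the loss has a continuous, strictly positive density $f$ on $[x_0,\infty)$.
3. **Assumption C.** $E|X_0|^{2+\delta}<\infty$ for some $\delta>0$.
4. **Assumption D.** The function $G/f$ is differentiable for large $x$, and its derivative has a finite limit as $x\to\infty$.
5. **Assumption W.** The pairs $(X_k,W_k)$ are strictly stationary and geometric $\alpha$-mixing, with $W_k\ge0$. For $x\ge x_0$, $E[W_01_{\{X_0>x\}}]=G(x)$. Moreover, $\xi<1$ and $E[(W_0X_0)^{2+\delta}1_{\{X_0>x_0\}}]<\infty$ for some $\delta>0$.

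Assumption D is the von Mises condition, and it follows from the conditions in Theorem 2(2) of JK. Assumptions A, B, C imply Assumption W with $W_k\equiv1$.

## Appendix B: Two Examples

**Example 1 (Equality).** For $\xi\in(0,1)$ let $G(x)=x^{-1/\xi}$ on $[1,\infty)$, and for $\xi=0$ let $G(x)=e^{-x}$. Take $\eta\in(2\xi,2)$ and draw i.i.d. samples with tail $G^{2-\eta}$. Then
$$W=\frac{G(X)^{\eta-1}}{2-\eta},\qquad K=\frac{G^\eta}{\eta(2-\eta)},$$
and Assumption W holds for small $\delta$.

The squared means are negligible because $\eta<2$. So $\sigma_v^2\sim K$ and $\sigma_c^2(x)\sim2\int_x^\infty(u-x)K(u)\,du$. In the Pareto case,
$$\frac{\sigma_v^2(x)}{\sigma_c^2(x)}\sim\frac{(\eta-\xi)(\eta-2\xi)}{2\xi^2x^2},\qquad \frac{p\,c}{vf(v)}=\frac{\xi v}{1-\xi}.$$
In the exponential case the two quantities tend to $\eta^2/2$ and $1$. In both cases $R(p)$ tends to the right side of (6).

For $\eta=1$ and $\xi<1/2$, this is plain sampling, and the same formulas give $R_\lambda(p)\to\sqrt\lambda\,r_\xi$. (The proof of Theorem 2 in JK displays a limit with $1+\xi$ where $r_\xi^2$ has $1-\xi$. This does not affect their bound.)

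**Example 2 (Bounded losses).** For i.i.d. uniform losses on $[0,1]$, we have $\sigma_v^2\sim p$ and $\sigma_c^2\sim p^3/3$. So $R(p)\to\sqrt3$, and the unboundedness in Assumption B cannot be dropped.

## References

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. 2026. Expected shortfall estimation and capital coverage under overlapping scenarios. arXiv:2610.41624.

Barnard, R. W., Pearce, K. and Trindade, A. A. 2018. When is tail mean estimation more efficient than tail median? *Annals of Operations Research* **262** 47–65.

Bradley, R. C. 2005. Basic properties of strong mixing conditions. *Probability Surveys* **2** 107–144.

Danielsson, J. and Zhou, C. 2016. Why risk is so hard to measure. De Nederlandsche Bank Working Paper 494.

Daouia, A., Stupfler, G. and Usseglio-Carleve, A. 2025. Corrected inference about the extreme expected shortfall in the general max-domain of attraction. TSE Working Paper 1565.

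Davison, A. C., Padoan, S. A. and Stupfler, G. 2023. Tail risk inference via expectiles in heavy-tailed time series. *Journal of Business & Economic Statistics* **41** 876–889.

Davydov, Yu. A. 1968. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* **13**.

Dowd, K. and Cotter, J. 2007. Evaluating the precision of estimators of quantile-based risk measures. arXiv:1103.5665.

Drees, H. 2003. Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* **9** 617–657.

Hult, H. and Svensson, J. 2009. Efficient calculation of risk measures by importance sampling: the heavy tailed case. arXiv:0909.3335.

Jiang, W. and Kou, S. Simulating risk measures with estimated relative errors. Working paper, National University of Singapore.

Kou, S. and Peng, X. 2016. On the measurement of economic tail risk. *Operations Research* **64** 1056–1072.

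Meyn, S. and Tweedie, R. L. 2009. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Rio, E. 1993. Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **29** 587–597.

Sun, L. and Hong, L. J. 2010. Asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk. *Operations Research Letters* **38** 246–251.

Yamai, Y. and Yoshiba, T. 2005. Value-at-risk versus expected shortfall: a practical perspective. *Journal of Banking and Finance* **29** 997–1015.

# E-Companion

## EC.1. Preliminary Lemmas

Lemmas 2–4 are proved under Assumptions B and W, which include plain sampling. We first give a one-sided covariance inequality. Its proof uses Hoeffding's identity in the manner of Rio (1993).

**Lemma 1.** *Let $U,V\ge0$ be square integrable, with $P(U>0)\le q$ and $P(V>0)\le q$. If the mixing coefficient between $U$ and $V$ is at most $\alpha$, then*
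$$\operatorname{cov}(U,V)\ge-\tfrac98\,\alpha^{1/4}q^{1/2}\|U\|_2\|V\|_2 .$$

*Proof.* The covariance is the integral of $P(U>s,V>t)-P(U>s)P(V>t)$ over $s,t>0$. The integrand is at least
$$-\min\{\alpha,\,P(U>s)P(V>t)\}\ge-\alpha^{1/4}\big(P(U>s)P(V>t)\big)^{3/4}.$$
Let $U^*$ be the decreasing quantile function of $U$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\int_0^\infty P(U>s)^{3/4}ds=\tfrac34\int_0^qu^{-1/4}U^*(u)\,du\le\tfrac34(2\sqrt q)^{1/2}\|U\|_2 .$$
The same bound holds for $V$, and the result follows. □

Write
$$H=\sigma_v^2,\qquad H_1(x)=\int_x^\infty H(u)\,du,\qquad H_2(x)=\int_x^\infty(u-x)H(u)\,du .$$
Then $H_2'=-H_1$ and $H_1'=-H$, wherever these are finite.

**Lemma 2.** *The functions $H$ and $\sigma_c^2$ are continuous on $[x_0,\infty)$. For large $x$, $H_1$ and $H_2$ are finite. As $x\to\infty$,*
$$H(x)\ge(1-o(1))K(x),\qquad \sigma_c^2(x)\ge(2-o(1))H_2(x).$$

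*Proof.* Davydov's (1968) inequality states that $|\operatorname{cov}(U,V)|\le C\alpha^{\delta/(2+\delta)}\|U\|_{2+\delta}\|V\|_{2+\delta}$. So both series converge absolutely and uniformly on $[x_0,\infty)$. Their terms are continuous, because continuity of $G$ forces $W_01_{\{X_0=x\}}=0$ almost surely.

Let $Q(x)=P(X_0>x)$ under the sampling law. Put $\alpha(0)=1$ and
$$\varepsilon(x)=\tfrac98\sqrt{Q(x)}\sum_{k\in\mathbb Z}\alpha(|k|)^{1/4}.$$
Then $\varepsilon(x)$ decreases to zero.

*Step 1.* The Cauchy–Schwarz inequality gives $G^2\le QK$, so $\operatorname{var}I_0\ge(1-\sqrt Q)K$. Applying Lemma 1 to the terms with $k\ne0$ yields
$$H(x)\ge(1-\varepsilon(x))K(x). \tag{ec.1}$$

*Step 2.* Let $\chi$ be a stationary Markov process on $\{0,1\}$, indexed by $\mathbb R$, that flips at rate $1/2$ and is independent of the samples. It satisfies
$$P(\chi(s)=1,\ \chi(s')=0)=\tfrac14\big(1-e^{-|s-s'|}\big).$$
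Hence for $a,b>0$,
$$ab-\min(a,b)^2=4E_\chi\big[a\,\chi(\log a)\cdot b\,(1-\chi(\log b))\big].$$

Fix $x$ and put $Y_k=(X_k-x)^+$. Define
$$U_k^{+}=U_k(x)\,\chi(\log Y_k),\qquad U_k^{-}=U_k(x)\,(1-\chi(\log Y_k)),$$
both being zero when $Y_k=0$. Since $2\int_x^\infty(u-x)I_0(u)I_k(u)\,du=W_0W_k\min(Y_0,Y_k)^2$, we have the pointwise identity
$$U_0(x)U_k(x)-2\int_x^\infty(u-x)I_0(u)I_k(u)\,du=4E_\chi[U_0^+U_k^-].$$

Take its expectation under the joint law of $(X_0,W_0)$ and $(X_k,W_k)$, and subtract its expectation under the product law. Applying Lemma 1 for each fixed path of $\chi$ gives
$$\begin{aligned}
&\operatorname{cov}(U_0(x),U_k(x))-2\int_x^\infty(u-x)\operatorname{cov}(I_0(u),I_k(u))\,du\\
&\qquad=4E_\chi\operatorname{cov}(U_0^+,U_k^-\mid\chi)\ \ge\ -4\cdot\tfrac98\,\alpha(|k|)^{1/4}\sqrt{Q(x)}\;EU_0(x)^2 .
\end{aligned}$$

*Step 3.* By Lemma 1, the negative part of $\operatorname{cov}(I_0(u),I_k(u))$ is at most $\frac98\alpha(|k|)^{1/4}K(u)$. Also,
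$$2\int_x^\infty(u-x)K(u)\,du=EU_0(x)^2<\infty .$$
So Tonelli's theorem allows us to sum over $k$ under the integral, and
$$\sigma_c^2(x)\ge2H_2(x)-4\varepsilon(x)\,EU_0(x)^2 .$$
For large $x$, this shows that $H_2$ is finite, and hence so is $H_1$. By (ec.1), $EU_0(x)^2\le2H_2(x)/(1-\varepsilon(x))$, which completes the proof. □

From now on we index the level by $t=\log(1/p)$, writing $v(t)$, $c(t)$ and $R_\lambda(t)$. Primes denote derivatives in $t$. Put
$$y=\frac vc\in(0,1),\qquad \ell(t)=t-\log c(t),\qquad h_i(t)=-\log H_i(v(t)),\quad i=1,2 .$$
Since $c'=c-v$, we have $\ell'=y$. Thus (2) is the average with weight $y\,dt$. For large $t$ the $h_i$ are increasing and continuously differentiable.

For $d=\log\lambda$, write $\Delta g(t)=g(t)-g(t-d)$.

**Lemma 3.** *As $t\to\infty$,*
$$R_\lambda^2\le(1+o(1))\,\frac{h_1'h_2'}{2y^2}\,\exp(2\Delta\ell-\Delta h_2). \tag{ec.2}$$

*Proof.* We have $v'=p/f(v)$ and $pc=e^{-\ell}$, so $vf(v)=ye^{-\ell}/v'$. Substituting in (1) gives
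$$R_\lambda(t)^2=\frac{H(v(t))\,v'(t)^2\,e^{2\Delta\ell(t)}}{y(t)^2\,\sigma_c^2(v(t-d))}.$$
By Lemma 2, $\sigma_c^2(v(t-d))\ge(2-o(1))H_2(v(t))\,e^{\Delta h_2(t)}$. Finally, $h_1'=v'H/H_1$ and $h_2'=v'H_1/H_2$, so $h_1'h_2'=(v')^2H/H_2$. □

**Lemma 4.** *There is a sequence $T_j\to\infty$ such that*
$$\ell(T_j)=(1-\xi+o(1))T_j,\qquad h_i(T_j)\le(\eta-i\xi+o(1))T_j,\quad i=1,2 .$$

*Proof.* Let $J(t)=v(t+1)-v(t)$. Since $c(t)=\int_0^\infty e^{-s}v(t+s)\,ds$ and $\xi<1$,
$$e^{-1}J(t)\le c(t)\le e^{(\xi+o(1))t}. \tag{ec.3}$$

Suppose that $J(t)\le e^{\xi't}$ for all large $t$, with some $\xi'<\xi$. If $\xi=0$, summing the increments shows that $v$ is bounded, contrary to Assumption B. If $\xi>0$, we may take $\xi'>0$. Then $v(t)=O(e^{\xi't})$, contrary to the definition of $\xi$.

Hence $J(T_j)=e^{(\xi+o(1))T_j}$ along some sequence $T_j\to\infty$. By (ec.3) the same holds for $c(T_j)$, which proves the statement about $\ell$.

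On $[v(t),v(t+1)]$, Lemma 2 gives
$$H\ge(1-o(1))K(v(t+1))\ge e^{-(\eta+o(1))t}.$$
Therefore $H_i(v(t))\ge\frac12J(t)^i\,e^{-(\eta+o(1))t}$ for $i=1,2$. Take $t=T_j$. □

**Lemma 5.** *Under Assumptions A, B, C, D, $y(t)\to1-\xi$. If $t\to\infty$ and $s/\log t\to\infty$, then*
$$h_i(t+s)-h_i(t)=(1-i\xi+o(1))\,s,\qquad i=1,2 .$$

*Proof.* Let $a=v'=(G/f)(v)$. Then $(\log a)'$ is the derivative of $G/f$ evaluated at $v$, so it has a finite limit. This limit is nonnegative because $v$ is unbounded. It is then the limit of $t^{-1}\log v(t)$, so it equals $\xi$.

L'Hospital's rule gives $a/v\to\xi$, and dominated convergence gives
$$c-v=\int_0^\infty e^{-u}a(t+u)\,du\sim\frac{a}{1-\xi}.$$
Thus $y\to1-\xi$.

By Lemma 2 and geometric mixing, for large $t$,
$$\tfrac12e^{-t}\le H(v(t))\le\sum_{k\in\mathbb Z}\min\{e^{-t},\alpha(|k|)\}\le Cte^{-t}.$$
Integrate once and then twice against $a\,dt$, using $(\log a)'\to\xi<1/2$. With a larger constant $C$, this gives
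$$C^{-1}a^ie^{-t}\le H_i(v(t))\le C\,t\,a^ie^{-t},\qquad i=1,2 .$$
So $h_i=t-i\log a+O(\log t)$. The result follows because $\log(t+s)=o(s)$. □

## EC.2. Proof of Theorem 1 and Theorem 4

*Proof of Theorem 4.* Fix $\epsilon>0$. By Lemma 3 with $\lambda=1$, there is $t_1$ such that $Ry\le(1+\epsilon)\sqrt{h_1'h_2'/2}$ on $[t_1,\infty)$. For $t_1\le t<T$, the Cauchy–Schwarz inequality gives
$$\int_t^TR\,y\ \le\ (1+\epsilon)\sqrt{\tfrac12\,\big(h_1(T)-h_1(t)\big)\big(h_2(T)-h_2(t)\big)}. \tag{ec.4}$$
Since $h_2$ is increasing, Lemma 4 forces $\eta\ge2\xi$. Now take $t=t_1$ and $T=T_j$, and divide by $\ell(T_j)$. Letting $j\to\infty$ and then $\epsilon\to0$ proves (6). Attainment is shown in Example 1. □

*Proof of Theorem 1.* Part (1) is (6) with $W_k\equiv1$ and $\eta=1$. For part (2), take $T=t+s$ in (ec.4) and apply Lemma 5:
$$\frac1s\int_t^{t+s}R\ \le\ \frac{1+\epsilon+o(1)}{1-\xi}\sqrt{\frac{(1-\xi)(1-2\xi)}2}=(1+\epsilon+o(1))\,r_\xi .$$
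Let $\epsilon\to0$. □

## EC.3. Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* If $R$ has limiting distribution $\nu$, then for each $N$, Theorem 1(1) gives
$$\int\min(r,N)\,\nu(dr)=\lim_{p\to0}\langle\min(R,N)\rangle_p\le1/\sqrt2 .$$
Letting $N\to\infty$ proves necessity. We prove sufficiency in four steps.

**Step 1: A process with prescribed cluster sizes.** Let $m:[0,\infty)\to\{1,2,\dots\}$ be measurable, with $m(x)\le1+x$ and $m=1$ on $[0,e)$. Draw i.i.d. variables $\zeta_i$ with density $\mu e^{-x}/m(x)$, where $\mu$ is the normalizing constant. Repeat each $\zeta_i$ exactly $m(\zeta_i)$ times.

The current value and the number of its remaining occurrences form a Markov chain on $\{(x,i):1\le i\le m(x)\}$. Its invariant density is $e^{-x}/m(x)$. Let $X_k$ be the first coordinate of the stationary chain. Then $X_k$ is standard exponential.

The set $\{i=1\}$ is an accessible atom. Its return time $m(\zeta)$ has mean $\mu$, has a finite exponential moment, and equals 1 with positive probability. Such a chain is geometrically ergodic (Meyn and Tweedie 2009, Theorem 15.0.1). A stationary geometrically ergodic chain is geometric $\alpha$-mixing (Bradley 2005, Theorem 3.7). So Assumptions A–D hold.

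Let $g$ have at most linear growth, and put $\bar g=Eg(X_0)$. The long-run variance of $g(X_k)$ is the second moment of the centered sum over one cycle, divided by the mean cycle length (Meyn and Tweedie 2009, Section 17.2). It therefore equals
$$\frac1\mu E\big[m(\zeta)^2(g(\zeta)-\bar g)^2\big]=\int_0^\infty(g(u)-\bar g)^2\,m(u)e^{-u}\,du .$$

For $g(u)=1_{\{u>x\}}$ and for $g(u)=(u-x)^+$, we have $\bar g=e^{-x}$. In both cases the norm of $g$ in $L^2(m(u)e^{-u}du)$ is at least $e^{-x/2}$, so the centering is negligible. Here $t=x$ and $pc/(vf(v))=(x+1)/x$. Consequently,
$$R(x)^2\sim\frac{\int_0^\infty w_x(s)\,ds}{\int_0^\infty s^2w_x(s)\,ds},\qquad w_x(s)=\frac{m(x+s)}{m(x)}\,e^{-s}. \tag{ec.5}$$

**Step 2: The choice of $m$.** Let $q$ be the nondecreasing quantile function of $\nu$, and put
$$\Phi(\theta)=\int_0^\theta\big(1-\sqrt2\,q(u)\big)\,du,\qquad 0\le\theta\le1 .$$
This function is concave, and $\Phi(0)=0$. The hypothesis on $\nu$ says exactly that $\Phi(1)\ge0$. Hence $0\le\Phi\le1$.

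Choose $B\ge1$ with $B\max\Phi\le1$; the choice $B=1$ is always allowed. Set
$$x_1=e,\qquad \tau_j=B\log x_j,\qquad x_{j+1}=x_j+\tau_j .$$
On $[x_j,x_{j+1})$ define
$$\kappa(x)=\tau_j\,\Phi\big((x-x_j)/\tau_j\big),\qquad m(x)=\lceil e^{\kappa(x)}\rceil .$$
Then $0\le\kappa(x)\le\log x$, so Step 1 applies.

The function $\psi(x)=x-\kappa(x)$ is nondecreasing on $[e,\infty)$. Indeed, it has slope $\sqrt2\,q\ge0$ inside each interval, and its jumps are upward. Moreover,
$$w_x(s)\le2e^{-(\psi(x+s)-\psi(x))}\le2 . \tag{ec.6}$$

**Step 3: Convergence inside an interval.** Fix a continuity point $\theta\in(0,1)$ of $q$. Put $r=q(\theta)$ and $x=x_j+\theta\tau_j$. We show that $R(x)\to r$ as $j\to\infty$.

By concavity, either $\Phi\equiv0$ or $\Phi(\theta)>0$. In the first case $m\equiv1$. In the second, $\kappa(x)\to\infty$, so the rounding in $m$ is negligible near $x$. In both cases,
$$w_x(s)\to e^{-\sqrt2\,rs}\qquad\text{for each }s\ge0 .$$

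Suppose that $r>0$. For $s\le4\tau_j$, the monotonicity of $q$ and $\psi$ gives
$$\psi(x+s)-\psi(x)\ge\sqrt2\,r\min\{s,(1-\theta)\tau_j\}\ge\sqrt2\,r(1-\theta)s/4 .$$
For $s>4\tau_j$ and large $j$,
$$\kappa(x+s)\le\log(2x_j+s)\le\log x_j+\log(2+s)\le s/2,$$
so $\psi(x+s)-\psi(x)\ge s/2$. By (ec.6), dominated convergence applies in (ec.5), and the limit is $(\sqrt2\,r)^2/2=r^2$.

Suppose that $r=0$. Fatou's lemma gives $\int s^2w_x\to\infty$. For every $N$, (ec.6) gives $\int w_x\le2N+N^{-2}\int s^2w_x$. Hence $R(x)\to0$.

**Step 4: Averaging.** For bounded continuous $g$, Step 3 and bounded convergence give
$$\frac1{\tau_j}\int_{x_j}^{x_{j+1}}g(R(x))\,dx\ \to\ \int_0^1g(q(\theta))\,d\theta=\int g\,d\nu .$$
Since $\tau_j/x_j\to0$ and $y=x/(x+1)\to1$, it follows that $\langle g(R)\rangle_p\to\int g\,d\nu$. □

*Proof of Corollary 1.* The bound in (1) follows from $1_{\{R\ge1\}}\le R$ and Theorem 1(1). For the example, take $\nu=(1-\pi)\delta_0+\pi\delta_{1/(\sqrt2\pi)}$, which has no atom at 1.

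For (2), take any $\nu$ with unbounded support and mean at most $1/\sqrt2$.

For (3), let $\nu$ put mass $1/2$ at each of the points $(1\pm1/b)/\sqrt2$. Then $\max\Phi=1/(2b)$, so we may take $B=2b$. At $t=x_j+\tau_j/2$, the window $[t,t+b\log t]$ contains the second half of $[x_j,x_{j+1})$ and is asymptotically of the same length. By Step 3 and Fatou's lemma, the lower limit of the window averages is at least $(1+1/b)/\sqrt2>r_0$. □

## EC.4. Proof of Theorem 3

*Proof of part (1).* Here $0\le d\le\log(5/2)<1$. Put
$$z(t)=\int_t^{t+d}(1-y)\in[0,d],\qquad \varphi(z)=-\log(1-z)-2z .$$

**Step 1.** We claim that
$$d\,y\,\varphi(z)\le(1-d)\,z. \tag{ec.7}$$
The function $\varphi$ is convex, with $\varphi(0)=0$, $\varphi(0.79)<0$ and $\varphi(\log2.5)<0.65$. So (ec.7) is clear when $z\le0.79$.

If $z>0.79$, then $\lambda>2$. Since $\int_{p/\lambda}^pv(u)\,du\ge(1-1/\lambda)\,p\,v(p)$, dividing by $pc(p)$ gives
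$$(1-1/\lambda)\,y(t)\le1-e^{-(\ell(t+d)-\ell(t))}=1-e^{-(d-z)}\le d-z .$$
Thus $y\le2(d-z)$. Convexity gives $\varphi(z)\le0.65\,(z-0.79)/(d-0.79)$. Therefore
$$y\,\varphi(z)\le1.3\,\frac{(d-z)(z-0.79)}{d-0.79}\le\frac{1.3\,(d-0.79)}4<0.042 .$$
On the other hand, $(1-d)z/d>0.07$. This proves (ec.7).

**Step 2.** Fix a large $t_0$. For $T>t_0+d$ and $t\in[t_0,T]$, define
$$\beta(t)=1-d+\int_t^{\min(t+d,T)}y\ \in[1-d,1].$$
The inequality $\log u\le u-1$ gives
$$y\log\frac{h_1'}y\le h_1'-y,\qquad y\log\frac{h_2'}y\le\beta h_2'-y-y\log\beta .$$
Take logarithms in (ec.2) and multiply by $y$. Then, as $t\to\infty$ and uniformly in $T$,
$$y\log\frac{2R_\lambda^2}\lambda\le h_1'+(\beta h_2'-y\,\Delta h_2)-(2+d)\,y+2y\,\Delta\ell-y\log\beta+o(1). \tag{ec.8}$$

**Step 3.** We integrate (ec.8) over $[t_0,T]$. Since $h_2'\ge0$, Fubini's theorem gives
$$\int_{t_0}^Ty\,\Delta h_2\ \ge\ \int_{t_0}^Th_2'(s)\int_s^{\min(s+d,T)}y(t)\,dt\,ds .$$
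By the choice of $\beta$, it follows that
$$\int_{t_0}^T(\beta h_2'-y\,\Delta h_2)\le(1-d)\,h_2(T)+O(1).$$

Since $\ell'=y\in(0,1)$, Fubini's theorem also gives
$$\int_{t_0}^Ty\,\Delta\ell=\int_{t_0}^Ty\,(d-z)+O(1)=d\,\ell(T)-\int_{t_0}^Tyz+O(1).$$

Finally, $\beta=1-z$ on $[t_0,T-d]$, and both $\log\beta$ and $\log(1-z)$ are bounded. Hence
$$\int_{t_0}^Ty\log\frac{2R_\lambda^2}\lambda\le h_1(T)+(1-d)\,h_2(T)-(2-d)\,\ell(T)+\int_{t_0}^Ty\,\varphi(z)+o(T).$$

We have $\int_{t_0}^Tz=d\,(T-\ell(T))+O(1)$. By (ec.7), the last integral is therefore at most $(1-d)(T-\ell(T))+O(1)$; it vanishes if $d=0$. We conclude that
$$\int_{t_0}^Ty\log\frac{2R_\lambda^2}\lambda\le\big[h_1(T)-\ell(T)\big]+(1-d)\big[h_2(T)-2\ell(T)+T\big]+o(T).$$
Along the sequence $T_j$ of Lemma 4, with $\eta=1$, each bracket is at most $o(T_j)$. Dividing by $\ell(T_j)\sim(1-\xi)T_j$ proves part (1). □

*Proof of part (2).* Average the logarithm of (ec.2) over $[t,t+s]$. By Jensen's inequality and Lemma 5, the average of $\log h_i'$ is at most $\log(1-i\xi)+o(1)$. Lemma 5 also gives $y\to1-\xi$, $\Delta\ell\to d(1-\xi)$, and
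$$\frac1s\int_t^{t+s}\Delta h_2=\frac1s\int_{-d}^0\big(h_2(t+u+s)-h_2(t+u)\big)\,du\ \to\ d(1-2\xi).$$
The average of $\log R_\lambda^2$ is therefore at most
$$\log\frac{(1-\xi)(1-2\xi)}{2(1-\xi)^2}+2d(1-\xi)-d(1-2\xi)+o(1)=\log(\lambda r_\xi^2)+o(1),$$
which proves part (2). □
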